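# A Short Proof of the Utility Theorem for Differentially Private Federated Learning on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private federated training has two sources of error: (i) the drift of users who hold different data, and (ii) the noise added to their gradients. Noble, Bellet and Dieuleveut quantified both in a utility theorem for DP-SCAFFOLD and DP-FedAvg on convex objectives. We give a self-contained proof of this theorem from three short lemmas. A single inequality describes one round of either algorithm. The stale control variates are then handled by counting, because each is overwritten as soon as its owner uses it. The proof needs no recursion over local steps, no estimate of the lag, and no potential other than the squared distance to the optimum. It gives slightly sharper bounds, and the same inequality yields the strongly convex and non-convex extensions.

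## 1 INTRODUCTION

In federated learning, a server trains a model by repeatedly asking a few users to run gradient steps on their own data. With FedAvg (McMahan et al., 2017), the error grows with the differences between these datasets. SCAFFOLD (Karimireddy et al., 2020) removes this dependence by correcting each step with stored gradients, called control variates. Noble et al. (2022) studied both methods with Gaussian noise added for Differential Privacy (DP). Their utility theorem (their Theorem 4.2) shows that the noise contributes the same term to both error bounds, while heterogeneity appears only in the bound for DP-FedAvg.

Their proof for DP-SCAFFOLD compares each gradient with the gradient at the current server model. This produces three errors: the drift of the local models, the lag of the stored gradients, and the size of the server's step. These errors depend on one another, and the estimates are closed by a potential with tuned weights. The drift and lag estimates are adapted from Karimireddy et al. (2020), and the DP-FedAvg bound is imported from a separate theorem of that paper.

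We avoid this coupling by leaving each gradient at the point where it was computed. Let $Q_t$ be the mean squared difference between the local gradients of round $t$ and their values at the optimum. Smoothness and convexity give a gain proportional to $Q_t$ in each round. Every displacement, local or global, is a sum of current gradients, stored gradients and noise. The gain pays for the current gradients immediately, and for the stored ones after summing over rounds.

Section 2 discusses earlier proofs and the ideas we borrow. Section 3 defines the algorithms. Section 4 states the result and outlines the argument, and Section 5 concludes. The whole proof is in Appendix A.

## 2 RELATED WORK

**Analyses of SCAFFOLD.** The convex proof of Karimireddy et al. (2020, Theorem VII) has four lemmas, on the server's step, the control variates, the drift and the progress per round. It measures the control variates against the gradients at the optimum, as we do. With a warm start, its $1/T$ term has a factor $l^{-1/2}$, where $l$ is the fraction of users sampled. Noble et al. (2022) set this potential aside because the DP noise would enter its initial value. They track the lag instead and obtain a factor $l^{-2/3}$.

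Several later analyses address other settings. Cheng et al. (2024) study a momentum variant on non-convex objectives. Mangold et al. (2025) assume strong convexity and full participation. Tovmasyan et al. (2026) use control variates recomputed at the server model, and their results with user sampling assume exact gradients.

**Gradients at the local iterates.** The closest argument to ours is that of Dai and Yan (2026). They apply the three-point inequality (7) below to SCAFFOLD and retain its gradient-difference term, within a Lyapunov analysis for strongly convex averages. Their Theorem 6 does not imply the utility theorem. Its admissible local step-size vanishes with the strong convexity constant, and its noise term per round is not divided by the number of sampled users. Earlier, Mishchenko et al. (2020, Lemma 2) bounded the deviation within an epoch of random reshuffling by Bregman divergences at the inner iterates. Our Lemma A.1 is a federated counterpart of that estimate.

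**Stored gradients.** Our counting argument is a pathwise form of the recursion for the gradient table of SAGA (Defazio et al., 2014). Separating a noisy table into exact gradients and noise follows Kulunchakov and Mairal (2019).

**Summary.** The elementary tools are known. Our contribution is to reduce the theorem to one round inequality, shared by both algorithms, and one count. To our knowledge, this is the simplest complete proof available.

## 3 DP-SCAFFOLD AND DP-FEDAVG

### 3.1 Federated Learning Framework

There are $M$ users, and user $i$ owns $R$ records $d^i_1,\dots,d^i_R$. The function to minimize over $\mathbb R^d$ is

$$F=\frac1M\sum_{i=1}^M F_i,\qquad F_i(x)=\frac1R\sum_{j=1}^R f_i(x,d^i_j).$$

It attains its minimum $F^*$ at a point $x^*$. The initial model is $x^0$, and $D_0=\|x^0-x^*\|$.

A round involves $m=lM$ users, each taking $K$ steps with mini-batches of size $sR$. Both $m$ and $sR$ are positive integers. We write $\operatorname{avg}$ for the uniform average over $i\in\{1,\dots,M\}$ and, when that index is present, over $k\in\{0,\dots,K-1\}$. We set

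$$\theta=\frac{M-m}{M-1}\le\min\{1,\,2(1-l)\},$$

with $\theta=0$ if $M=1$.

### 3.2 Noise Model

To query a gradient at $y$, user $i$ draws a fresh uniform mini-batch, clips each per-record gradient to norm at most $\mathcal C$, and averages. The user then adds an independent vector $\frac{2\mathcal C}{sR}\mathcal N(0,\sigma_g^2I_d)$. We call the result $\tilde H_i^k(y)$. For a budget $(\epsilon,\delta)$ and $T$ rounds, Noble et al. (2022) prescribe

$$\sigma_g^*=\frac{s\sqrt{lTK\log(2Tl/\delta)\log(2/\delta)}}{\epsilon\sqrt M}.$$

The utility theorem takes this value as given. The privacy accounting that motivates it is a separate statement, which we neither use nor reprove.

### 3.3 Description of the Algorithms

We number rounds from $0$. In round $t$, the server draws a uniform set $C^t$ of $m$ users. Each starts from $y_i^0=x^t$, and the updates are

$$y_i^{k+1}=y_i^k-\eta_l\big(\tilde H_i^k(y_i^k)-c_i^t+c^t\big),\qquad x^{t+1}=x^t+\frac{\eta_g}{m}\sum_{i\in C^t}(y_i^K-x^t),\tag{1}$$

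where $c^t=\operatorname{avg}c_i^t$. The effective step-size is $\eta=K\eta_l\eta_g$.

**DP-FedAvg.** All control variates $c_i^t$ are zero.

**DP-SCAFFOLD-warm.** Initially, $c_i^0$ is the mean of $K$ noisy gradients at $x^0$. After round $t$, each $i\in C^t$ stores $c_i^{t+1}=\frac1K\sum_{k<K}\tilde H_i^k(y_i^k)$. The other users keep $c_i^{t+1}=c_i^t$.

## 4 THEORETICAL ANALYSIS

We work under the hypotheses of Noble et al. (2022).

**Assumption 1.** Each $\nabla F_i$ is $\nu$-Lipschitz.

**Assumption 2.** For all $i$ and $y$, and for a uniform index $j$, the vector $\nabla f_i(y,d^i_j)$ has mean $\nabla F_i(y)$ and variance at most $\varsigma^2$. The per-record gradients evaluated during the run have norm at most $\mathcal C$.

**Assumption 3** (for DP-FedAvg only)**.** For some $G\ge0$ and $B\ge1$, every $x$ satisfies $\operatorname{avg}\|\nabla F_i(x)\|^2\le G^2+B^2\|\nabla F(x)\|^2$.

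Define the variance bounds for one query and for one round,

$$\sigma^2=\frac{\varsigma^2}{sR}+\frac{4d\,\mathcal C^2\sigma_g^2}{(sR)^2},\qquad V=\frac{\sigma^2}{mK}.$$

Any larger value of $\sigma^2$ would also do. All our bounds are expressed through

$$\varphi(\eta)=\begin{cases}12\eta V&\text{for DP-SCAFFOLD-warm,}\\[2pt] 4\eta V+3\eta(\theta+\eta\nu)\,G^2/m&\text{for DP-FedAvg.}\end{cases}$$

**Theorem 4.1** (Utility, convex case, arbitrary noise)**.** *Under the assumptions above, let each $F_i$ be convex, $T\ge1$ and $\eta_g\ge\sqrt m$. Let $0<\eta\le\bar\eta$, where $\bar\eta=\min\{1,\sqrt{lm}\}/(12\nu)$ for DP-SCAFFOLD-warm and $\bar\eta=1/(4\nu)$ for DP-FedAvg. Then $\bar x^T=\frac1T\sum_{t=1}^Tx^t$ satisfies*

$$\mathbb E F(\bar x^T)-F^*\le\frac{D_0^2}{\eta T}+\varphi(\eta).\tag{2}$$

Tuning $\eta$ gives the utility theorem.

**Corollary 4.2.** *In the setting of Theorem 4.1, take $\sigma_g=\sigma_g^*$ and put*

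$$A=\frac{D_0\,\mathcal C\sqrt{d\log(2Tl/\delta)\log(2/\delta)}}{\epsilon MR}+\frac{\varsigma D_0}{\sqrt{sRlMKT}}.\tag{3}$$

*For a suitable constant step-size, $\mathbb EF(\bar x^T)-F^*$ is bounded as follows, with absolute implied constants.*

- *For DP-FedAvg:*

$$\mathcal O\bigg(A+\frac{\nu D_0^2}{T}+\frac{GD_0\sqrt{1-l}}{\sqrt{lMT}}+\frac{D_0^{4/3}\nu^{1/3}G^{2/3}}{m^{1/3}\,T^{2/3}}\bigg).\tag{4}$$

- *For DP-SCAFFOLD-warm:*

$$\mathcal O\bigg(A+\frac{\nu D_0^2}{T}\max\Big\{1,\frac1{\sqrt{lm}}\Big\}\bigg).\tag{5}$$

This contains Theorem 4.2 of Noble et al. (2022), term by term:

1. The two terms of $A$ are their privacy and stochastic terms. They omit the factors $2$ inside the logarithms.
2. Their DP-FedAvg bound is (4) with an extra factor $B^2\ge1$ in the second term and without the divisor $m^{1/3}$ in the last.
3. Their DP-SCAFFOLD-warm bound is (5) with $l^{-2/3}$ in place of the maximum. Our factor is at most $l^{-1/2}\le l^{-2/3}$, and it equals $1$ once $m\ge\sqrt M$.

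**Outline of the proof and comparison.** We split each local direction into a gradient difference, fresh noise and a correction error. This bounds the drift and the server's step at once (Lemma A.1). The three-point inequality absorbs the gradient differences (Lemma A.2). For DP-FedAvg, the mean squared correction error is at most $G^2$, which ends the proof. For DP-SCAFFOLD-warm, a count bounds its sum over rounds (Lemma A.3).

| Task | Noble et al. (2022) | This proof |
|---|---|---|
| Server's step | Their Lemma C.4, involving drift and lag | One three-term split |
| User drift | Their Lemma C.6, from a recursion over local steps | The same split |
| Stale control variates | Their Lemma C.5, a recursion for the lag | Each value is read at most once |
| Closing the estimates | Their Lemma C.7, with a weighted potential | A plain sum over rounds |
| DP-FedAvg | A separate, cited theorem | The same round inequality |

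**On the warm start.** The noise in a control variate has second moment at most $\sigma^2/K$ at every time, including time $0$. It therefore costs no more than the fresh noise of a round, up to a constant. Only the exact gradients enter the initial condition, and smoothness bounds their contribution in terms of $\nu D_0$. This removes the obstacle that led Noble et al. to introduce the lag.

## 5 CONCLUSION

The utility theorem for DP-SCAFFOLD and DP-FedAvg follows from one inequality per round and a count of stored gradients. In the convex case, the age of a control variate plays no role. Our non-convex extension still needs a lag estimate, and we do not know whether a count can replace it there.

## References

Z. Cheng, X. Huang, P. Wu, and K. Yuan. Momentum benefits non-IID federated learning simply and provably. *ICLR*, 2024. arXiv:2306.16504.

S. Dai and M. Yan. Federated optimization under averaged strong convexity assumption. arXiv:2611.39302, 2026.

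A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014. arXiv:1407.0202.

S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020. arXiv:1910.06378.

A. Kulunchakov and J. Mairal. Estimate sequences for variance-reduced stochastic composite optimization. *ICML*, 2019. arXiv:1905.02374.

P. Mangold, A. Durmus, A. Dieuleveut, and E. Moulines. Scaffold with stochastic gradients: New analysis with linear speed-up. *ICML*, 2025. arXiv:2503.07594.

H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

K. Mishchenko, A. Khaled, and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020. arXiv:2006.05988.

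Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

M. Noble, A. Bellet, and A. Dieuleveut. Differentially private federated learning on heterogeneous data. *AISTATS*, PMLR 151:10110–10145, 2022. arXiv:2111.09278.

S. J. Reddi, S. Sra, B. Póczos, and A. Smola. Fast incremental method for nonconvex optimization. arXiv:1603.06159, 2016.

S. U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.

Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. U. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.

## ORGANIZATION OF THE APPENDIX

Appendix A proves Theorem 4.1 and Corollary 4.2. Appendix B, which is not needed for them, treats the strongly convex and non-convex regimes of Theorems C.1 and C.2 of Noble et al. (2022).

## A PROOF OF UTILITY

### A.1 Preliminaries

**Sampling.** If $e_1,\dots,e_M$ sum to zero and $C$ is a uniform $m$-subset, then

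$$\mathbb E\Big\|\frac1m\sum_{i\in C}e_i\Big\|^2=\frac\theta m\operatorname{avg}\|e_i\|^2.\tag{6}$$

To see this, expand the square. We have $\mathbb P(i\in C)=l$ and $\mathbb P(i,j\in C)=l(1-\theta)$ for $i\ne j$, while $\sum_{i\ne j}\langle e_i,e_j\rangle=-\sum_i\|e_i\|^2$.

**Three-point inequality.** A convex function $f$ with $\nu$-Lipschitz gradient satisfies (Nesterov, 2004, Theorem 2.1.5)

$$\begin{aligned}f(x)&\le f(y)+\langle\nabla f(y),x-y\rangle+\tfrac\nu2\|x-y\|^2,\\ f(z)&\ge f(y)+\langle\nabla f(y),z-y\rangle+\tfrac1{2\nu}\|\nabla f(y)-\nabla f(z)\|^2.\end{aligned}$$

Subtracting gives

$$\langle\nabla f(y),x-z\rangle\ge f(x)-f(z)+\tfrac1{2\nu}\|\nabla f(y)-\nabla f(z)\|^2-\tfrac\nu2\|x-y\|^2.\tag{7}$$

**Conventions.** By Assumption 2, clipping never acts, so we analyze the algorithms without it. We let all $M$ users run their local steps, draw $C^t$ independently afterwards, and discard the work of the users outside $C^t$. We also run one extra round, $t=T$. Neither convention changes the law of $x^1,\dots,x^T$. We write $\mathbb E_t$ for expectation given everything before round $t$.

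Write $\tilde H_i^k(y_i^k)=\nabla F_i(y_i^k)+\xi_i^k$. Given all earlier draws, $\xi_i^k$ is centered and has second moment at most $\sigma^2$. This follows from (6), applied to the mini-batch, and the independence of the Gaussian noise. In particular, the $\xi_i^k$ are orthogonal in $L^2$. All second moments below are finite, because the gradients are Lipschitz.

### A.2 One Round of Either Algorithm

Put $a_i=\nabla F_i(x^*)$, so that $\sum_ia_i=0$. The local direction in (1) equals $u_i^k+\xi_i^k+e_i$, where

$$u_i^k=\nabla F_i(y_i^k)-a_i,\qquad e_i=a_i-c_i^t+c^t,\qquad\sum_ie_i=0.$$

Define

$$Q_t=\mathbb E\operatorname{avg}\|u_i^k\|^2,\qquad E_t=\mathbb E\operatorname{avg}\|e_i\|^2.$$

**Lemma A.1** (Displacements)**.** *If $\eta_g\ge\sqrt m$, then*

$$\begin{aligned}\mathbb E\operatorname{avg}\|y_i^k-x^t\|^2&\le3\eta^2\,(Q_t+V+E_t/m),\\ \mathbb E\|x^{t+1}-x^t\|^2&\le3\eta^2\,(Q_t+V+\theta E_t/m),\\ \mathbb E_t[x^{t+1}-x^t]&=-\eta\,\mathbb E_t\operatorname{avg}u_i^k=-\eta\,\mathbb E_t\operatorname{avg}\nabla F_i(y_i^k).\end{aligned}$$

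*Proof.* By (1),

$$y_i^k-x^t=-\eta_l\sum_{j<k}(u_i^j+\xi_i^j+e_i),\qquad x^{t+1}-x^t=-\frac{\eta}{mK}\sum_{i\in C^t}\sum_{j<K}(u_i^j+\xi_i^j+e_i).$$

Apply $\|p+q+r\|^2\le3(\|p\|^2+\|q\|^2+\|r\|^2)$ to each formula. Use Jensen's inequality for the $u$ terms and orthogonality for the $\xi$ terms.

The first formula gives the bound $3K^2\eta_l^2(Q_t+\sigma^2/K+E_t)$, and $K^2\eta_l^2\le\eta^2/m$. In the second, $C^t$ is independent of the summands. Its three averages thus have second moments at most $Q_t$, $V$ and, by (6), $\theta E_t/m$. Taking $\mathbb E_t$ in the second formula gives the last claim, since the noise is centered and $\sum_ie_i=\sum_ia_i=0$. ∎

Let $r_t=\mathbb E\|x^t-x^*\|^2$ and $\Delta_t=\mathbb EF(x^t)-F^*$.

**Lemma A.2** (Round inequality)**.** *If each $F_i$ is convex, $\eta_g\ge\sqrt m$ and $\eta\nu\le1/4$, then*

$$r_{t+1}+2\eta\Delta_t+\Big(\frac\eta\nu-4\eta^2\Big)Q_t\le r_t+4\eta^2V+3\eta^2(\theta+\eta\nu)\frac{E_t}m.\tag{8}$$

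*Proof.* Expand $\|(x^t-x^*)+(x^{t+1}-x^t)\|^2$. By Lemma A.1, the cross term has expectation $-2\eta\,\mathbb E\operatorname{avg}\langle\nabla F_i(y_i^k),x^t-x^*\rangle$. Applying (7) to $F_i$ with $(x,y,z)=(x^t,y_i^k,x^*)$ gives

$$r_{t+1}+2\eta\Delta_t+\frac\eta\nu Q_t\le r_t+\eta\nu\,\mathbb E\operatorname{avg}\|y_i^k-x^t\|^2+\mathbb E\|x^{t+1}-x^t\|^2.\tag{9}$$

Insert the two bounds of Lemma A.1 and use $3(1+\eta\nu)\le4$. ∎

### A.3 Counting the Stored Gradients

**Lemma A.3** (Each stored value is read at most once)**.** *For DP-SCAFFOLD-warm,*

$$\sum_{t=0}^TE_t\le2(T+1)\,mV+\frac{2\nu^2D_0^2}{l}+2\sum_{t=0}^TQ_t.$$

*Proof.* Write $c_i^t-a_i=b_i^t+\zeta_i^t$, where $\zeta_i^t$ is the mean of the $K$ noise vectors contained in $c_i^t$. Thus $b_i^0=\nabla F_i(x^0)-\nabla F_i(x^*)$, and $b_i^{t+1}=\frac1K\sum_ku_i^k$ for $i\in C^t$.

We have $\mathbb E\|\zeta_i^t\|^2\le\sigma^2/K=mV$ for all $t$. Indeed, this holds for the initial mean and for each fresh one, and the choice between keeping and replacing a mean is independent of both candidates. Next, $-e_i$ is $c_i^t-a_i$ minus its average over $i$. Centering does not increase a mean square, so

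$$E_t\le2mV+2P_t,\qquad\text{where }P_t=\mathbb E\operatorname{avg}\|b_i^t\|^2.\tag{10}$$

Say that round $t$ *reads* $b_i^t$ and *writes* $b_i^{t+1}$ for each $i\in C^t$. A value that is read is either initial or was written earlier, and it is overwritten in the round that reads it. Hence, on every sample path,

$$\sum_{t=0}^T\sum_{i\in C^t}\|b_i^t\|^2\le\sum_{i=1}^M\|b_i^0\|^2+\sum_{t=0}^T\sum_{i\in C^t}\|b_i^{t+1}\|^2.$$

Take expectations. The independence of $C^t$, the bound $\|b_i^0\|\le\nu D_0$ and Jensen's inequality give

$$m\sum_{t=0}^TP_t\le M\nu^2D_0^2+m\sum_{t=0}^TQ_t.$$

Divide by $m$ and use (10). ∎

### A.4 Proof of Theorem 4.1

Sum (8) over $t=0,\dots,T$, and drop $r_{T+1}\ge0$.

**DP-FedAvg.** Here $e_i=\nabla F_i(x^*)$, so Assumption 3 at $x^*$ gives $E_t\le G^2$. The coefficient of $Q_t$ is nonnegative, so

$$2\eta\sum_{t=0}^T\Delta_t\le D_0^2+(T+1)\,\eta\varphi(\eta).$$

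**DP-SCAFFOLD-warm.** Here $\eta/\nu-4\eta^2\ge8\eta^2$ and $3(\theta+\eta\nu)\le4$. Lemma A.3 gives

$$2\eta\sum_{t=0}^T\Delta_t+8\eta^2\sum_{t=0}^TQ_t\le\Big(1+\frac{8\eta^2\nu^2}{lm}\Big)D_0^2+12(T+1)\eta^2V+\frac{8\eta^2}m\sum_{t=0}^TQ_t.$$

The $Q_t$ terms on the left absorb those on the right, and $8\eta^2\nu^2\le lm$.

**Conclusion.** Since $\Delta_0\ge0$ and $T+1\le2T$, both algorithms satisfy

$$2\eta\sum_{t=1}^T\Delta_t\le2D_0^2+2T\eta\varphi(\eta).$$

Dividing by $2\eta T$ and using the convexity of $F$ proves (2). ∎

### A.5 Proof of Corollary 4.2

If $D_0=0$, take $\eta=0$. Otherwise, substituting $\sigma_g^*$ gives

$$\frac VT=\frac{\varsigma^2}{sRlMKT}+\frac{4d\,\mathcal C^2\log(2Tl/\delta)\log(2/\delta)}{\epsilon^2M^2R^2},$$

so $D_0\sqrt{V/T}\le2A$.

For DP-SCAFFOLD-warm, take $\eta=\min\{\bar\eta,\,D_0/\sqrt{VT}\}$. The right side of (2) is then at most $D_0^2/(\bar\eta T)+13D_0\sqrt{V/T}$, which gives (5).

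For DP-FedAvg, put $W=V+\theta G^2/m$ and take

$$\eta=\min\bigg\{\bar\eta,\ \frac{D_0}{\sqrt{WT}},\ \Big(\frac{mD_0^2}{\nu G^2T}\Big)^{1/3}\bigg\},$$

omitting the last entry if $G=0$. The right side of (2) is then at most

$$\frac{D_0^2}{\bar\eta T}+5D_0\sqrt{\frac WT}+4\Big(\frac{\nu G^2D_0^4}{mT^2}\Big)^{1/3}.$$

This gives (4), because $\theta\le2(1-l)$. ∎

**Remark.** Theorems C.1 and C.2 of Noble et al. (2022) fix $\eta_g=\sqrt m$ and cap $\eta$ at $l^{2/3}/(24\nu)$ and $1/(8(1+B^2)\nu)$, respectively. Both caps are below ours. Using them in place of $\bar\eta$ gives the convex parts of those theorems for every $\sigma_g$.

## B STRONGLY CONVEX AND NON-CONVEX CASES

We keep the assumptions of Section 4, the function $\varphi$, and the condition $\eta_g\ge\sqrt m$.

### B.1 Strongly Convex Case

Following Stich (2019), we keep the step-size constant for half of the run and then decrease it.

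**Theorem B.1.** *Let each $F_i$ be convex and let $F$ be $\mu$-strongly convex. Fix $\eta_0>0$ such that*

- *$\eta_0\le\min\{1,\sqrt{lm}\}/(20\nu)$ and $\eta_0\le l/(2\mu)$ for DP-SCAFFOLD-warm;*
- *$\eta_0\le1/(4\nu)$ for DP-FedAvg.*

*Let $T\ge1/(\mu\eta_0)$, and define the effective step-size of round $t$ by $1/\eta_t=1/\eta_0+\frac\mu4\max\{0,t-T/2\}$. Then the average $\bar x^T$ of the iterates $x^t$ with $3T/4\le t\le T$ satisfies*

$$\mathbb EF(\bar x^T)-F^*\le8\mu D_0^2\,e^{-\mu\eta_0T/2}+24\,\varphi\Big(\frac{16}{\mu T}\Big).$$

*Proof.* Inequalities (8) and (10) remain valid with varying steps. Set $\Phi_t=r_t$ for DP-FedAvg and $\Phi_t=r_t+\frac{16\eta_t^2}{lm}P_t$ for DP-SCAFFOLD-warm. In both cases $\Phi_0\le2D_0^2$, and

$$\Phi_{t+1}+2\eta_t\Delta_t\le r_t+(1-l/2)(\Phi_t-r_t)+\eta_t\varphi(\eta_t).\tag{11}$$

For DP-FedAvg, this follows from (8) and $E_t\le G^2$. For DP-SCAFFOLD-warm, (8) and (10) give

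$$r_{t+1}+2\eta_t\Delta_t+16\eta_t^2Q_t\le r_t+12\eta_t^2V+\frac{8\eta_t^2}mP_t.$$

Each stored value is replaced with probability $l$, so $P_{t+1}\le(1-l)P_t+lQ_t$. Adding $16\eta_t^2/(lm)$ times this inequality and using $\eta_{t+1}\le\eta_t$ gives (11).

Since $2\Delta_t\ge\mu r_t$, (11) and the conditions on $\eta_0$ imply $\Phi_{t+1}\le(1-\mu\eta_t)\Phi_t+\eta_t\varphi(\eta_t)$. Also $\eta_{t+1}\ge(1-\mu\eta_t/4)\eta_t$. As $\varphi$ is a nonnegative combination of $\eta$ and $\eta^2$, it follows that $\varphi(\eta_{t+1})\ge(1-\mu\eta_t/2)\varphi(\eta_t)$. By induction,

$$\Phi_t\le2D_0^2\prod_{\tau<t}(1-\mu\eta_\tau)+\frac2\mu\varphi(\eta_t).$$

Put $t_1=\lceil3T/4\rceil$ and $\hat\eta=16/(\mu T)$. There are $n\ge T/4$ indices $t_1\le t\le T$, and each satisfies $1/(2\mu T)\le\eta_t\le\hat\eta$. At least $T/2$ earlier rounds use $\eta_0$, so

$$\Phi_{t_1}\le2D_0^2e^{-\mu\eta_0T/2}+\frac2\mu\varphi(\hat\eta).$$

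The right side of (11) is at most $\Phi_t+\eta_t\varphi(\eta_t)$. Summing from $t_1$ to $T$ gives $\frac1n\sum_{t=t_1}^T\Delta_t\le4\mu\Phi_{t_1}+16\varphi(\hat\eta)$, and convexity finishes the proof. ∎

Take $\eta_0=\min\{l^{2/3}/(24\nu),\,l/(54\mu)\}$ for DP-SCAFFOLD-warm and $\eta_0=1/(8(1+B^2)\nu)$ for DP-FedAvg. This gives the strongly convex rates of Noble et al., with their exponents and thresholds on $T$.

With a constant step $\eta\in[1/(\mu T),\eta_0]$, the same computation gives $\mathcal O(\mu D_0^2e^{-\mu\eta T/2}+\varphi(\eta))$. Tuning that bound costs logarithmic factors, as in Lemma 1 of Karimireddy et al. (2020), on which Noble et al. rely. The decreasing steps serve only to remove those factors.

### B.2 Non-Convex Case

Here we use the lag of the stored gradients, as Reddi et al. (2016) and Karimireddy et al. (2020) do.

**Theorem B.2.** *Let $\eta>0$ satisfy $\eta\nu\le\frac1{20}\min\{1,(l^2m)^{1/3}\}$ for DP-SCAFFOLD-warm, and $\eta\nu\le1/(8B^2)$ for DP-FedAvg. Let $F_0=F(x^0)-F^*$, and draw $\bar x^T$ uniformly from $x^1,\dots,x^T$. Then*

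$$\mathbb E\|\nabla F(\bar x^T)\|^2\le\frac{4F_0}{\eta T}+4\nu\varphi(\eta).$$

*Proof.* Lemma A.1 uses only that the $a_i$ sum to zero and are determined before round $t$. We now take $a_i=\nabla F_i(x^t)-\nabla F(x^t)$ and redefine

$$r_t=\frac2\nu\big(\mathbb EF(x^t)-F^*\big),\qquad\Delta_t=\frac1{2\nu}\mathbb E\|\nabla F(x^t)\|^2.$$

By smoothness and Lemma A.1,

$$r_{t+1}\le r_t-\frac{2\eta}\nu\,\mathbb E\operatorname{avg}\langle\nabla F(x^t),u_i^k\rangle+\mathbb E\|x^{t+1}-x^t\|^2.$$

Since $u_i^k-\nabla F(x^t)=\nabla F_i(y_i^k)-\nabla F_i(x^t)$, we have

$$2\langle\nabla F(x^t),u_i^k\rangle\ge\|\nabla F(x^t)\|^2+\|u_i^k\|^2-\nu^2\|y_i^k-x^t\|^2.$$

Thus (9), and hence (8), hold with the new definitions. The theorem will follow from

$$\eta\sum_{t=0}^T\Delta_t\le r_0+2T\eta\varphi(\eta).\tag{12}$$

**DP-FedAvg.** Assumption 3 gives $E_t\le G^2+2\nu B^2\Delta_t$. The second term adds at most $8\eta^2\nu B^2\Delta_t\le\eta\Delta_t$ to the right side of (8). Summing gives (12).

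**DP-SCAFFOLD-warm.** Let $\alpha_{i,k}^t$, for $0\le k<K$, be the query points that produced $c_i^t$. Put $L_t=\mathbb E\operatorname{avg}\|x^t-\alpha_{i,k}^t\|^2$, so $L_0=0$. Now $-e_i$ is $c_i^t-\nabla F_i(x^t)$ minus its average, and the argument for (10) gives

$$E_t\le2mV+2\nu^2L_t.\tag{13}$$

Fix $i$ and $k$. Write $I=\mathbf 1_{\{i\in C^t\}}$, $v=x^{t+1}-x^t$, $w=x^t-\alpha_{i,k}^t$ and $z=x^t-y_i^k$. Then $x^{t+1}-\alpha_{i,k}^{t+1}=v+(1-I)w+Iz$, whose squared norm is

$$\begin{aligned}&\|v\|^2+(1-I)\|w\|^2+I\|z\|^2+2\langle v,w\rangle-2\langle v,Iw\rangle+2\langle v,Iz\rangle\\ &\qquad\le6\|v\|^2+\big(1-\tfrac34I\big)\|w\|^2+2\|z\|^2+2\langle v,w\rangle.\end{aligned}$$

The vector $w$ is determined before round $t$. Hence Lemma A.1 gives

$$2\,\mathbb E\langle v,w\rangle=2\,\mathbb E\langle\mathbb E_tv,w\rangle\le\frac l4\mathbb E\|w\|^2+\frac{4\eta^2}lQ_t.$$

Average over $i$ and $k$, then apply Lemma A.1 and (13):

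$$\begin{aligned}L_{t+1}&\le\Big(1-\frac l2\Big)L_t+\frac{4\eta^2}lQ_t+24\eta^2\Big(Q_t+3V+\frac{2\nu^2}mL_t\Big)\\ &\le\Big(1-\frac l4\Big)L_t+\frac{28\eta^2}lQ_t+72\eta^2V.\end{aligned}$$

The last step uses $(\eta\nu)^2\le lm/400$. Sum over $t=0,\dots,T$ and use also $(\eta\nu)^3\le l^2m/8000$ to get

$$\begin{aligned}\frac{8\eta^2\nu^2}m\sum_tL_t&\le\frac{896(\eta\nu)^3}{l^2m}\cdot\frac\eta\nu\sum_tQ_t+\frac{2304(\eta\nu)^2}{lm}(T+1)\eta^2V\\ &\le\frac\eta{2\nu}\sum_tQ_t+6(T+1)\eta^2V.\end{aligned}$$

By (13), the right side of (8) is at most $r_t+12\eta^2V+8\eta^2\nu^2L_t/m$. Since $4\eta^2\le\eta/(2\nu)$, summing (8) gives $2\eta\sum_t\Delta_t\le r_0+18(T+1)\eta^2V$. This implies (12). ∎

The bound of Theorem B.2 is $4\nu$ times the right side of (2), with $F_0/\nu$ in place of $D_0^2$. The tuning of Section A.5, with the caps from the remark there, therefore gives

$$\mathcal O\bigg(\sqrt{\frac{\nu F_0V}T}+\frac{\nu F_0}{l^{2/3}T}\bigg)\qquad\text{and}\qquad\mathcal O\bigg(\sqrt{\frac{\nu F_0W}T}+\Big(\frac{\nu GF_0}T\Big)^{2/3}+\frac{B^2\nu F_0}T\bigg)$$

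for DP-SCAFFOLD-warm and DP-FedAvg, respectively. These are the non-convex rates of Noble et al., except for the powers of $\nu$ printed there in the terms that decay more slowly than $1/T$. The two versions agree when $\nu$ is treated as a constant. The powers above are those that scale like $\|\nabla F\|^2$ when the losses are multiplied by a constant.
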